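# On the Cost of Symmetry in Random Subclass Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson and Philips (2004) control a sample-dependent class of functions by enclosing it in a class that has small Rademacher averages and is invariant under all permutations of a double-sample. Their proof uses only some of these permutations, and a smaller group permits a smaller enclosing class. We determine the possible gain for every group $G$ of permutations of the $2n$ points, for functions bounded by 1 and classes that do not depend on the order of the sample.

Let $r(G)$ be the Rademacher average of the $G$-orbit of the indicator of the first $n$ coordinates. We show that a $G$-invariant enclosing class with averages at most $R$ can be replaced, at a cost of $\eta$ in probability, by a fully invariant one with averages at most $C\frac{n}{r(G)}\big(R+\sqrt{n\log(2/\eta)}\big)$. The factor $n/r(G)$ is optimal for every $G$, and any generalization bound based on $R$ alone must lose the same factor. Thus, once $R$ dominates the confidence term, no group improves the original theorem by more than an absolute constant. Examples show that both the loss in probability and the independence of order are needed.

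**Keywords:** Generalization bounds, symmetrization, coordinate projections, permutation groups, Bernoulli processes

## 1. Introduction

A learning algorithm may have a huge range and still produce only a few essentially different functions from rearrangements of one data set. Mendelson and Philips (2004), cited below as MP, turned this into a general principle. They enclose a random class $F_n(\sigma_n)$ in a class depending on the sample $\sigma_n=(X_1,\dots,X_n)$ and on an independent copy $\tau_n=(Y_1,\dots,Y_n)$. If the enclosing class ignores the order of these $2n$ points and has a small coordinate projection, then empirical means are close to expectations throughout $F_n(\sigma_n)$.

This principle appears wasteful. It demands invariance under the whole symmetric group $S_{2n}$, while its proof needs only the group $\mathbb Z_2^n$ of swaps $X_i\leftrightarrow Y_i$. The swaps produce $2^n$ training samples, and the full group produces about $4^n/\sqrt n$. Enlarging a set by such an exponential factor can raise its Rademacher average from order $\sqrt n$ to order $n$. One might therefore expect much better bounds from the swaps, or from a still smaller group. Our aim is to decide whether this is so.

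Let $F$ be a class of functions from $\Omega$ to $[-1,1]$, and let $\zeta=(\sigma_n,\tau_n)$ consist of $2n$ independent points with law $\mu$. Write $F/\zeta=\{(f(\zeta_i))_{i\le 2n}:f\in F\}$. For a set of vectors $V$, put
$$b(V)=\mathbb E_\varepsilon\sup_{x\in V}|\langle\varepsilon,x\rangle|,\qquad b(\emptyset)=0,$$
where $\varepsilon$ is a vector of independent random signs. Let $F_n$ assign a subset of $F$ to each sample. We call $F_n$ *symmetric* if it ignores the order of the sample, as it does in all the applications in MP.

**Definition 1.1** *Let $G$ be a subgroup of $S_{2n}$. A $G$-envelope of $F_n$ with error $\delta$ is a map $\Phi$ from double-samples to subsets of $F$ such that $\Phi(\zeta\circ g)=\Phi(\zeta)$ for all $g\in G$, and*
$$Pr\{F_n(\sigma_n)\not\subset\Phi(\sigma_n,\tau_n)\}\le\delta .$$
*We denote by $\rho_G(\delta)$ the infimum of $\sup_\zeta b(\Phi(\zeta)/\zeta)$ over these envelopes.*

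Assumption 2.1 of MP is phrased as a comparison of probabilities. In each of their applications it is verified through this containment, and containment is the form we study. An envelope that is small only with high probability can be replaced by $\emptyset$ where it is large, which adds that probability to $\delta$. Projecting onto $\zeta$ instead of $\sigma_n$ changes only constants for swap-invariant maps, since the two halves have the same law.

Clearly $\rho_G(\delta)\le\rho_{S_{2n}}(\delta)$. The reverse comparison is governed by one number. Let $I_0=\{1,\dots,n\}$ and set
$$r(G)=b\big(\{\mathbf 1_{gI_0}:g\in G\}\big).$$
By Khintchine's inequality, $c\sqrt n\le r(G)\le n$. This is the size of the natural $G$-envelope of the algorithm that memorizes its sample. We prove that memorization is extremal: for every symmetric $F_n$ and every $\mu$,
$$\rho_G(\delta)+\sqrt{n\log(2/\eta)}\ \ge\ c\,\frac{r(G)}n\,\rho_{S_{2n}}(\delta+\eta).\tag{1.1}$$

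For the swaps, $r(G)\ge n/2$, so up to the confidence term they save only a constant factor. Smaller groups can save more. However, a valid bound must not certify the memorizing algorithm, and so it has to pay back the whole saving. As a further consequence, a group supports the MP bound for symmetric maps, with bounded constants, exactly when it moves $I_0$ to exponentially many sets.

Both kinds of invariance are in use. Unordered double-samples appear in Gat (1999), Cannon et al. (2002), Herbrich and Williamson (2002) and the transductive bound of Foster et al. (2019). Paired double-samples underlie the almost and partially exchangeable priors of Audibert (2004) and Catoni (2007), the conditional mutual information of Steinke and Zakynthinou (2020), and the algorithm-dependent Rademacher complexity of Sachs et al. (2023). The closest comparison we know is due to Tolstikhin, Zhivotovskiy and Blanchard (2015), who compare random splits with independent signs for a *fixed* class. Here the class itself changes with the group. To our knowledge, (1.1) is new even for the swaps.

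Section 2 proves (1.1). Section 3 shows that it is sharp, treats particular groups, and gives the examples that delimit it.

We finish with notation. Throughout, $n\ge2$, $N=2n$, $B_\infty=[-1,1]^N$, and $\mathcal I$ is the family of $n$-element subsets of $\{1,\dots,N\}$, with the uniform probability measure. We write $\zeta\circ\pi=(\zeta_{\pi(i)})_{i\le N}$, and $\zeta_I$ for the subsample indexed by $I$. Let
$$\operatorname{dev}(F_n)=\sup_{f\in F_n(\sigma_n)}\Big|\mathbb E_\mu f-\frac1n\sum_{i=1}^nf(X_i)\Big| .$$
The space $\Omega$ is standard Borel, and containment events and suprema over the given classes are assumed measurable. The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence.

## 2. Comparison of Envelopes

**Theorem 2.1** *There is an absolute constant $C$ such that, for every subgroup $G$ of $S_{2n}$, every symmetric $F_n$, every $\mu$, every $\delta\ge0$ and every $0<\eta<1$,*
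$$\rho_{S_{2n}}(\delta+\eta)\le C\,\frac n{r(G)}\Big(\rho_G(\delta)+\sqrt{n\log(2/\eta)}\Big).$$

The difficulty is that the values of an envelope on different $G$-orbits may be small for unrelated reasons. We therefore describe Rademacher averages through a kernel that involves only two vectors at a time. Hypercontractivity compares two vectors from a common orbit with two independent vectors, and concavity shows that memorization is the worst case of this comparison. Finally, a flow argument passes from random vectors to random sets.

For $x\in\mathbb R^N$ and $\lambda>0$, define
$$\varphi_\lambda(x)=\sum_{i=1}^N\min\Big(\frac{x_i^2}{\lambda^2},1\Big),\qquad k_\lambda(x)=\prod_{i=1}^N\frac{1+e^{-x_i^2/\lambda^2}}2 .$$
One checks coordinate by coordinate that
$$\varphi_\lambda(x+y)\le2\varphi_\lambda(x)+2\varphi_\lambda(y),\qquad e^{-\varphi_\lambda}\le k_\lambda\le e^{-\varphi_\lambda/4}.\tag{2.1}$$
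Given a random vector $v\in B_\infty$, the *profile* of $x\in B_\infty$ is
$$J(x,\lambda)=-\log\mathbb E\,k_\lambda(x-v).$$

Expanding the product gives $J(x,\lambda)=-\log\mathbb Ee^{-Z/\lambda^2}$, where $Z$ is the squared length of the projection of $x-v$ onto a uniformly random set of coordinates. Hence $J$ is a smooth, nondecreasing, concave function of $\lambda^{-2}$ that vanishes at $0$. Since $Pr\{Z=0\}\ge2^{-N}$ and $\mathbb EZ\le4n$,
$$0\le J(x,\lambda)\le\min(2n,\,4n/\lambda^2).\tag{2.2}$$

Laplace transforms of distances were used to measure size by Haussler and Opper (1997), and Liu (2025) describes Gaussian averages by a related rate-distortion integral. The truncated distances $\varphi_\lambda$ and the decomposition in the next proof are adapted from Talagrand (2021, Chapter 9).

**Lemma 2.2 (From Profiles to Averages)** *If $T\subset B_\infty$ and $\int_0^\infty J(x,\lambda)\,d\lambda\le\Gamma$ for all $x\in T$, then $b(T)\le C(\Gamma+\sqrt n)$.*

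**Proof.** We may assume $\Gamma\ge2$. For $x\in T$ and $j\ge0$, let $\lambda_j=\lambda_j(x)$ be the least positive integer multiple of $\Gamma4^{-j}$ with $J(x,\lambda_j)\le2^j$. By monotonicity, $J(x,\lambda)\le\Gamma/\lambda$. So $\lambda_j\le\Gamma2^{-j}$, and $\lambda_j$ takes at most $2^j$ values. The sequence $(\lambda_j)$ is nonincreasing, $\lambda_0=\Gamma$, and
$$\sum_j2^j\lambda_j\le\sum_j2^j\Big(\Gamma4^{-j}+\big|\{\lambda:J(x,\lambda)>2^j\}\big|\Big)\le4\Gamma.\tag{2.3}$$

If $J(x,\lambda)\le2^j$, then (2.1) gives
$$Pr\{\varphi_\lambda(x-v)\le8\cdot2^j\}\ge e^{-2^j}-e^{-2^{j+1}}\ge\tfrac12e^{-2^j}.$$
These events are disjoint for $x,x'$ with $\varphi_\lambda(x-x')>32\cdot2^j$. A maximal subset of $\{x\in T:J(x,\lambda)\le2^j\}$ that is separated in this sense therefore has at most $2e^{2^j}$ elements. Fix one for each $j$ and $\lambda$. From the set belonging to $(j,\lambda_j(x))$, choose $p_j=p_j(x)$ with
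$$\varphi_{\lambda_j}(x-p_j)\le32\cdot2^j.\tag{2.4}$$

Obtain $\Delta_j$ from $p_{j+1}-p_j$ by clipping each coordinate to $[-2\lambda_j,2\lambda_j]$, and put $z=p_0+\sum_j\Delta_j$. By (2.1) and (2.4),
$$\|\Delta_j\|_2^2=4\lambda_j^2\,\varphi_{2\lambda_j}(p_{j+1}-p_j)\le C2^j\lambda_j^2 .$$
As $x$ varies, $\Delta_j$ takes at most $\exp(C2^j)$ values. By Hoeffding's inequality and a union bound, the supremum of $|\langle\varepsilon,\Delta_j\rangle|/(2^{j/2}\|\Delta_j\|_2)$ over all $j$ and all nonzero values of $\Delta_j$ has expectation at most $C$. The vector $p_0$ takes at most five values. Together with (2.3), this gives
$$\mathbb E\sup_{x\in T}|\langle\varepsilon,z(x)\rangle|\le C(\sqrt n+\Gamma).$$

It remains to bound $\|x-z\|_1$. Let $\ell(i)$ be the first $j$ with $|x_i-(p_j)_i|>\lambda_j$. Since $\lambda_0\ge2$, we have $\ell(i)\ge1$. Coordinate $i$ is not clipped at any step $j\le\ell(i)-2$. Thus $z_i=x_i$ if $\ell(i)=\infty$, and otherwise
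$$|x_i-z_i|\le3\sum_{j\ge\ell(i)-1}\lambda_j .$$
By (2.4), at most $128\cdot2^j$ coordinates have $\ell(i)\le j+1$. Hence $\|x-z\|_1\le384\sum_j2^j\lambda_j\le C\Gamma$. ∎

In the opposite direction we use the solution of the Bernoulli conjecture, combined with Talagrand's majorizing measure theorem.

**Theorem 2.3** (Bednorz and Latała, 2014) *For every finite nonempty $W\subset\mathbb R^N$ there are sets $U_j\subset\mathbb R^N$ with $1\le|U_j|\le2^{2^j}$ such that each $x\in W$ can be written as $x=y+z$ with*
$$\|y\|_1+\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(z,U_j)\le C\,b(W).$$

**Lemma 2.4 (From Averages to Partitions)** *For every finite $W\subset\mathbb R^N$ there is a function $m_W:W\times(0,\infty)\to\{1,2,\dots\}$, nonincreasing in its second argument, with the following properties.*

1. *For every $\lambda>0$ and every integer $m\ge1$, the set $\{x\in W:m_W(x,\lambda)\le m\}$ splits into at most $e^m$ parts, within each of which $\varphi_\lambda(x-x')\le8m$.*
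2. *For every $x\in W$ and $a>0$, $\ \int_0^am_W(x,\lambda)\,d\lambda\le C\,b(W)+2a$.*

**Proof.** Decompose $x=y+z$ as in Theorem 2.3. Let $j(\lambda)$ be the least $j$ with $\operatorname{dist}_2(z,U_j)\le\lambda2^{j/2}$, and set
$$m_W(x,\lambda)=2^{j(\lambda)}+\lceil\varphi_\lambda(y)\rceil .$$
If this is at most $m$, then some $u\in\bigcup_{2^j\le m}U_j$ has $\varphi_\lambda(x-u)\le2m$. The union has at most $2^{m+1}-2\le e^m$ elements. Grouping the points according to $u$ and using (2.1) proves the first property.

For the second, note that $2^{j(\lambda)}=1+\sum_{i<j(\lambda)}2^i$, and that $i<j(\lambda)$ forces $\lambda<2^{-i/2}\operatorname{dist}_2(z,U_i)$. Also $\int_0^\infty\varphi_\lambda(y)\,d\lambda=2\|y\|_1$. Now integrate and apply Theorem 2.3. ∎

We next recall two facts about $\mathcal I$. First, $L_2(\mathcal I)$ is the orthogonal sum of spaces $E_0,\dots,E_n$, where $E_j$ is spanned by the permuted copies of
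$$\chi_j(I)=\prod_{i=1}^j\big(\mathbf 1_I(i)-\mathbf 1_I(n+i)\big).$$
Every operator that commutes with $S_N$ is scalar on each $E_j$. In particular, $\frac1N\sum_{a<b}(\mathrm{Id}-(a\,b))$ acts on $E_j$ as $j(N+1-j)/N\le j$ (see Filmus, 2016). Second, this last operator satisfies a logarithmic Sobolev inequality with an absolute constant. By the usual passage to hypercontractivity (Diaconis and Saloff-Coste, 1996), this yields the following.

**Theorem 2.5** (Lee and Yau, 1998) *There is an absolute constant $c>0$ such that, if $f=\sum_jf_j$ with $f_j\in E_j$, then for all $t\ge0$,*
$$\sum_je^{-tj}\|f_j\|_2^2\le\|f\|_p^2,\qquad p=1+e^{-ct}.$$

Let $g$ be uniform on $G$ and put $D=\min(|gI_0\setminus I_0|,\,|gI_0\cap I_0|)$. For a small absolute constant $c_0\le1/2$, fixed in the next proof, define
$$\psi(L)=-\log\mathbb E\exp(-c_0LD/n),\qquad L\ge0 .$$
This function is concave and nondecreasing, with $\psi(0)=0$ and $\psi(L)\le L$.

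Suppose that a finitely supported probability measure $\nu_I$ on $B_\infty$ is given for each $I\in\mathcal I$. Let $\pi$ be uniform on $S_N$ and independent of $g$. Given $(\pi,g)$, draw independently
$$v\sim\nu_{\pi I_0},\qquad v'\sim\nu_{\pi gI_0}.\tag{2.5}$$
Conditionally on the coset $\pi G$, the vectors $v$ and $v'$ are independent and identically distributed.

Call a kernel $K$ *admissible* if $K(x,x)=1$ and $K(x,y)=\int h_z(x)h_z(y)\,d\theta(z)$ for some measure $\theta$ and nonnegative functions $h_z$. The kernel $k_\lambda(x-y)$ is admissible. Indeed, $e^{-(s-t)^2/\lambda^2}$ is a constant multiple of $\int e^{-2(s-z)^2/\lambda^2}e^{-2(t-z)^2/\lambda^2}dz$, and admissibility is preserved by averages and products.

**Lemma 2.6 (Change of Group)** *Let $K$ be admissible and $L\ge0$. If $\mathbb EK(x,v)\le e^{-L}$ for every $x$ in a set $A$, then*
$$\mathbb E\,\mathbf 1_A(v)\mathbf 1_A(v')K(v,v')\le e^{-\psi(L)}.$$

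**Proof.** Condition on $g$ and let $d=|gI_0\setminus I_0|$. Then $(\pi I_0,\pi gI_0)$ is uniform among the pairs $(I,I')$ with $|I'\setminus I|=d$. Let $P_d$ be the corresponding averaging operator. As Polyanskiy (2019) does on the discrete cube, we compare its eigenvalues with those of a hypercontractive semigroup.

The eigenvalue of $P_d$ on $E_j$ is
$$P_d\chi_j(I_0)=\mathbb E\prod_{i\le j}\big(1-\mathbf 1_Q(i)-\mathbf 1_{Q'}(i)\big),$$
where $Q,Q'$ are independent uniform $d$-subsets of $I_0$. The product has modulus at most 1 and vanishes unless $Q$ and $Q'$ agree on $\{1,\dots,j\}$. Given $Q'$, agreement requires either that at least $j/2$ specified elements lie in $Q$, or that at least $j/2$ specified elements lie outside it. The modulus of the eigenvalue is therefore at most
$$\max(d/n,\,1-d/n)^{j/2}\le e^{-jD/(2n)}.$$
Theorem 2.5 with $t=D/(2n)$ and Hölder's inequality now give
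$$\langle f,P_df\rangle\le\|f\|_p^2\le\|f\|_1^{2\beta}\|f\|_2^{2(1-\beta)},$$
where $\beta=2/p-1=\tanh(ct/2)\ge c_0D/n$ for a suitable $c_0$.

Apply this to $f_z(I)=\int_Ah_z\,d\nu_I\ge0$. If $v''$ is an independent copy of $v$, then
$$\int\|f_z\|_1^2\,d\theta=\mathbb E\,\mathbf 1_A(v)\mathbf 1_A(v'')K(v,v'')\le e^{-L},\qquad\int\|f_z\|_2^2\,d\theta\le\mathbb EK(v,v)=1.$$
The conditional expectation to be bounded equals $\int\langle f_z,P_df_z\rangle\,d\theta$. By Hölder's inequality in $z$, it is at most $e^{-\beta L}$. Averaging over $g$ completes the proof. ∎

The parameter $r(G)$ enters in the next lemma.

**Lemma 2.7 (The Extremal Profile)** *There are absolute constants $c$ and $C_1$ such that, if $r(G)\ge C_1\sqrt n$, then every profile satisfies*
$$\int_0^\infty\psi(J(x,\lambda))\,d\lambda\ \ge\ c\,\frac{r(G)}n\int_0^\infty J(x,\lambda)\,d\lambda .$$

**Proof.** Put $M(\lambda)=2n\min(1,\lambda^{-2})$ and $\Psi=\int_0^\infty\psi(M(\lambda))\,d\lambda$. Note that $\int_0^\infty M(\lambda)\,d\lambda=4n$.

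Write $J(x,\lambda)=h(\lambda^{-2})$. Since $h$ is concave, nondecreasing and bounded, with $h(0)=0$,
$$h(t)=\int_0^\infty\min(t,s)\,(-h''(s))\,ds,\qquad\int_0^\infty s\,(-h''(s))\,ds=h(\infty)\le2n.$$
Substituting $a=s^{-1/2}$, we obtain $J(x,\lambda)=\int M(\lambda/a)\,dw(a)$ for a measure $w$ of mass at most 1. Jensen's inequality and $\psi(0)=0$ give
$$\int_0^\infty\psi(J(x,\lambda))\,d\lambda\ge\Psi\int a\,dw(a)=\frac\Psi{4n}\int_0^\infty J(x,\lambda)\,d\lambda .$$
It therefore suffices to prove that $r(G)\le C(\Psi+\sqrt n)$.

Let $T=\{\pm(2\cdot\mathbf 1_{gI_0}-\mathbf 1):g\in G\}$. Let $J_T$ denote profiles with respect to the element of $T$ obtained from a uniform $g$ and an independent random sign. Fix $x\in T$. After translating $g$ within the group, one of the two signs makes this random element differ from $x$ in exactly $2D$ coordinates. By (2.1) and the concavity of $\psi$,
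$$J_T(x,\lambda)\le\log2-\log\mathbb Ee^{-8D\min(1,\lambda^{-2})}\le\log2+\frac4{c_0}\psi(M(\lambda)).$$
Use this for $\lambda\le\sqrt n$, and (2.2) for $\lambda>\sqrt n$. Lemma 2.2 yields $b(T)\le C(\Psi+\sqrt n)$. Finally, $2r(G)\le b(T)+\sqrt N$. ∎

We can now treat a single random vector.

**Proposition 2.8** *Let $v$ be as in (2.5). Let $W(\pi)\subset B_\infty$ depend only on $\pi G$, and suppose that $b(W(\pi))\le R$ for all $\pi$ and that $Pr\{v\notin W(\pi)\}\le\delta$. Then for every $0<\eta<1$ there is a nonrandom set $T\subset B_\infty$ with*
$$Pr\{v\notin T\}\le\delta+\eta,\qquad b(T)\le C\frac n{r(G)}\Big(R+\sqrt{n\log(2/\eta)}\Big).$$

**Proof.** If $r(G)<C_1\sqrt n$, take $T=B_\infty$. Otherwise, intersect each $W=W(\pi)$ with the finite support of $v$.

Fix $\lambda,s>0$ and an integer $m\ge1$. Let $A$ consist of the points $x$ in that support with $\psi(J(x,\lambda))\ge11m+2s$. Let $\mathcal E_m$ be the event that $v\in A\cap W$ and $m_W(v,\lambda)\le m$.

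Condition on $\pi G$ and consider the at most $e^m$ parts provided by Lemma 2.4. Within each part, $k_\lambda(x-x')\ge e^{-8m}$. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\mathbf 1_A(v)\mathbf 1_A(v')k_\lambda(v-v')\,\big|\,\pi G\big]\ge e^{-9m}\,Pr\{\mathcal E_m\mid\pi G\}^2 .$$
If $A$ is nonempty, Lemma 2.6 with $L=\min_{x\in A}J(x,\lambda)$ bounds the mean of the left side by $e^{-11m-2s}$. Hence $Pr\{\mathcal E_m\}\le e^{-m-s}$. Summing over $m$,
$$Pr\big\{v\in W,\ \psi(J(v,\lambda))\ge11m_W(v,\lambda)+2s\big\}\le e^{-s}.\tag{2.6}$$

Set $u=\log(e/\eta)$ and $a=\sqrt{n/u}$. For each $i\ge1$, apply (2.6) with $\lambda=a2^{-i}$ and $s=u+i$. With probability at least $1-\delta-\eta$, we have $v\in W$ and none of these exceptional events occurs. In that case, by monotonicity in $\lambda$,
$$\begin{aligned}\int_0^a\psi(J(v,\lambda))\,d\lambda&\le\sum_{i\ge1}a2^{-i}\big(11m_W(v,a2^{-i})+2u+2i\big)\\&\le22\int_0^am_W(v,\lambda)\,d\lambda+2a(u+2)\le C(R+\sqrt{nu}).\end{aligned}$$
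By (2.2), the integral over $(a,\infty)$ is at most $4n/a=4\sqrt{nu}$.

Thus, with probability at least $1-\delta-\eta$, the vector $v$ belongs to the nonrandom set
$$T=\Big\{x\in B_\infty:\int_0^\infty\psi(J(x,\lambda))\,d\lambda\le C(R+\sqrt{nu})\Big\}.$$
Lemmas 2.7 and 2.2 give the required bound on $b(T)$. ∎

**Proof of Theorem 2.1.** Let $\Phi$ be a $G$-envelope with error $\delta$ and averages at most $R$. Fix $\zeta\in\Omega^N$ and define
$$V(I)=F_n(\zeta_I)/\zeta,\qquad W(\pi)=\big(\Phi(\zeta\circ\pi)/\zeta\big)\cup\{0\}.$$
The first definition uses the symmetry of $F_n$. The set $W(\pi)$ depends only on $\pi G$, and $b(W(\pi))\le R$. Put
$$\delta(\zeta)=Pr_\pi\{F_n(\zeta_{\pi I_0})\not\subset\Phi(\zeta\circ\pi)\}.$$
This function ignores the order of $\zeta$, and its mean is at most $\delta$ by exchangeability.

Let $R_1$ be the bound of Proposition 2.8 with $\eta/2$ in place of $\eta$, and let $R_2=R_1+\sqrt{2N\log(4/\eta)}$. We claim that some $\mathcal T\subset\mathcal I$ satisfies
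$$\frac{|\mathcal T|}{|\mathcal I|}\ge1-\delta(\zeta)-\eta,\qquad b\Big(\bigcup_{I\in\mathcal T}V(I)\Big)\le R_2+\sqrt N.\tag{2.7}$$
We may assume that $\delta(\zeta)+\eta<1$.

Join $I\in\mathcal I$ to $\xi\in\{-1,1\}^N$ if some $x\in V(I)$ has $|\langle\xi,x\rangle|>R_2$, and choose such a vector $x(I,\xi)$. Give these edges infinite capacity. Add a source, joined to each $I$ with capacity $1/|\mathcal I|$, and a sink, joined to each $\xi$ with capacity $2\cdot2^{-N}$. Let $q$ be a maximum flow. Define $\nu_I$ by placing mass $|\mathcal I|\,q(I,\xi)$ at $x(I,\xi)$ and the remaining mass at $0$.

The resulting vector $v$ lies in $W(\pi)$ except with probability $\delta(\zeta)$. Proposition 2.8 gives a set $T$ with $b(T)\le R_1$ and $Pr\{v\notin T\}\le\delta(\zeta)+\eta/2$. So the edges with $x(I,\xi)\notin T$ carry flow at most $\delta(\zeta)+\eta/2$. By the bounded differences inequality (MP, Theorem 2.4), the other edges carry at most
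$$2Pr_\varepsilon\Big\{\sup_{x\in T}|\langle\varepsilon,x\rangle|>R_2\Big\}\le2e^{-(R_2-R_1)^2/(2N)}=\eta/2 .$$

By the max-flow min-cut theorem, there are $\mathcal A\subset\mathcal I$ and $\mathcal B\subset\{-1,1\}^N$ that together meet every edge $(I,\xi)$ and satisfy
$$|\mathcal A|/|\mathcal I|+2Pr\{\varepsilon\in\mathcal B\}\le\delta(\zeta)+\eta<1 .$$
Take $\mathcal T=\mathcal I\setminus\mathcal A$. Off $\mathcal B$, the supremum of $|\langle\varepsilon,x\rangle|$ over $\bigcup_{I\in\mathcal T}V(I)$ is at most $R_2$, so its median is at most $R_2$. Its variance is at most $N$ by the Efron–Stein inequality. This proves (2.7).

Finally, let $\zeta^*$ be $\zeta$ sorted in a Borel linear order of $\Omega$. From a fixed list of the subsets of $\mathcal I$, choose the first $\mathcal T$ that satisfies (2.7) for $\zeta^*$. Set
$$\Phi'(\zeta)=\bigcup_{I\in\mathcal T}F_n(\zeta^*_I).$$
This map is $S_{2n}$-invariant, and its averages are at most $R_2+\sqrt N$. Given $\zeta^*$, the unordered sample is distributed as $\zeta_I^*$ for a uniform $I$. Hence the error of $\Phi'$ is at most $\mathbb E\delta(\zeta^*)+\eta\le\delta+\eta$. ∎

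Applying the theorem of MP to $\Phi'$ gives a generalization bound for an arbitrary group.

**Corollary 2.9** *For every $G$, every symmetric $F_n$, every $\mu$, every $\delta\ge0$ and every $0<\eta<1$,*
$$Pr\bigg\{\operatorname{dev}(F_n)>C\,\frac{\rho_G(\delta)+\sqrt{n\log(2/\eta)}}{r(G)}\bigg\}\le2\delta+\eta .$$

**Proof.** Consider an $S_{2n}$-envelope with error $\delta'$ and averages at most $R'$. Deleting coordinates does not increase $b$. Hence Corollary 2.5 of MP gives
$$Pr\{\operatorname{dev}(F_n)>t\}\le2\delta'+4e^{-nt^2/128}$$
whenever $t\ge8R'/n$ and $nt^2\ge8$. Apply Theorem 2.1 with $\eta/4$ in place of $\eta$, and recall that $r(G)\le n$. ∎

## 3. Examples

We use two standard estimates for a nonempty $V\subset\{0,1\}^{2n}$:
$$b(V)\le2\sqrt{n\log(2|V|)},\qquad\text{and}\qquad|V|\ge e^{\alpha n}\ \Rightarrow\ b(V)\ge c(\alpha)n,\tag{3.1}$$
where $c(\alpha)>0$ for $\alpha>0$. The first is the subgaussian maximal inequality. The second follows from the Sauer–Shelah lemma, because a shattered set of $d$ coordinates gives $b(V)\ge d/2$.

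### 3.1 Memorization

Let $\mu$ be nonatomic and $0<a\le1$, and take $F_n(\sigma_n)=\{a\mathbf 1_{\{X_1,\dots,X_n\}}\}$.

**Proposition 3.1** *For every $G$, this symmetric map satisfies*
$$\rho_G(0)\le a\,r(G),\qquad\rho_{S_{2n}}(1/2)\ge c\,an,\qquad\operatorname{dev}(F_n)=a\ \text{ almost surely}.$$

**Proof.** For the first bound, take $\Phi(\zeta)=\bigcup_{g\in G}F_n(\zeta_{gI_0})$ when the points of $\zeta$ are distinct, and $\emptyset$ otherwise. For the second, an $S_{2n}$-envelope with error $1/2$ must, at some $\zeta$ with distinct points, contain the outputs on half of the $\binom{2n}n$ subsamples. Now apply (3.1). The last assertion is immediate. ∎

Taking $a=1$ shows that the factor $n/r(G)$ in Theorem 2.1 is optimal for each individual group.

Next, suppose that some theorem bounds $\operatorname{dev}(F_n)$, with positive probability, by a number $B(R)$ whenever $F_n$ is symmetric and has a $G$-envelope with averages at most $R$. Taking $a=\min(1,R/r(G))$ gives
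$$B(R)\ge\min\big(1,\,R/r(G)\big).$$
For $R\ge\sqrt{n\log(2/\eta)}$, Corollary 2.9 and the trivial bound $\operatorname{dev}(F_n)\le2$ match this up to an absolute constant. That corollary is the theorem of MP applied to a fully invariant envelope of the same $F_n$. So, in this range, whatever bound another group certifies for a given symmetric map and measure, MP's theorem certifies it too, up to a constant and with failure probability $2\delta+\eta$.

### 3.2 Groups That Allow Symmetrization

**Corollary 3.2** *For a sequence of groups $G_n\subset S_{2n}$, the following are equivalent.*

1. *There is $K$ such that, for all $n$, all $\mu$ and all symmetric $F_n$, $\ Pr\{\operatorname{dev}(F_n)>K(\rho_{G_n}(0)+\sqrt n)/n\}\le1/2$.*
2. *$\inf_nr(G_n)/n>0$.*
3. *For some $\alpha>0$ and all large $n$, the $G_n$-orbit of $I_0$ has at least $e^{\alpha n}$ elements.*

**Proof.** By Proposition 3.1 and $r(G_n)\ge c\sqrt n$, the first condition implies the second. Corollary 2.9 gives the converse. The last two conditions are equivalent by (3.1). ∎

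For the swaps, $r(G)\ge\sum_{i\le n}\mathbb E\max(\varepsilon_i,\varepsilon_{n+i})=n/2$. Hence, for symmetric $F_n$,
$$\rho_{S_{2n}}(\delta+\eta)\le C\Big(\rho_{\mathbb Z_2^n}(\delta)+\sqrt{n\log(2/\eta)}\Big).$$
If $k$ divides $n$ and $G$ swaps whole blocks of $k$ points, the same computation with block sums shows that $r(G)$ is of order $n/\sqrt k$. Envelopes can then shrink by a factor of order $\sqrt k$, and the generalization bound loses that factor.

### 3.3 Algorithmic Luckiness

For the 0–1 loss, algorithmic luckiness essentially counts the loss patterns produced by permuting the double-sample. The proof of Theorem 2.1 has a counting version, in which swaps save only a constant factor in the exponent.

**Proposition 3.3** *Let $F_n$ be symmetric and single-valued. Suppose it has a $\mathbb Z_2^n$-envelope with error $\delta$ and $|\Phi(\zeta)/\zeta|\le2^d$ for all $\zeta$, where $d\ge0$. Then for every $0<\eta<1$ it has an $S_{2n}$-envelope with error $\delta+\eta$ and $|\Phi'(\zeta)/\zeta|\le(2^{d+1}/\eta)^C$.*

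**Proof.** Fix $\zeta$. Let $\nu_I$ be the point mass at the projection of the output on $\zeta_I$, and let $W(\pi)=\Phi(\zeta\circ\pi)/\zeta$. Put $L=C\log(2^{d+1}/\eta)$. If $L>2n$, keep all the outputs, since $|\mathcal I|\le e^L$.

Otherwise, keep the outputs whose projections $x$ have $Pr\{v=x\}>e^{-L}$. This choice is $S_{2n}$-invariant and leaves at most $e^L$ projections. Let $A$ be the set of discarded projections. The kernel $\mathbf 1_{\{x=y\}}$ is admissible on the finite support of $v$. So the Cauchy–Schwarz inequality and Lemma 2.6 give
$$Pr\{v\in A\cap W(\pi)\}^2\le2^d\,Pr\{v=v'\in A\}\le2^de^{-\psi(L)}.$$
For the swaps, $|gI_0\setminus I_0|$ is binomial, so
$$e^{-\psi(L)}\le2\Big(\frac{1+e^{-c_0L/n}}2\Big)^n\le2e^{-c_0L/4}.$$
For large $C$, this gives $Pr\{v\in A\cap W(\pi)\}\le\eta$. Averaging over $\zeta$ completes the proof. ∎

### 3.4 The Symmetric Extension

MP observe that the union of $F_n$ over all permutations of the double-sample is always an envelope. Theorem 2.1 discards a small fraction of the subsamples before taking this union. That step cannot be omitted.

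**Proposition 3.4** *For $n\ge3$ there are a measure $\mu$ and a symmetric single-valued $F_n$ that produces at most three functions under the swaps of any double-sample, and yet has $\rho_{S_{2n}}(0)\ge cn$. In particular, $\rho_{\mathbb Z_2^n}(0)\le C\sqrt n$.*

**Proof.** Let $m=\lfloor n/3\rfloor$. A greedy choice and Hoeffding's inequality give at least $e^{m/72}$ words in $\{1,2,3,4\}^m$, any two of which agree in fewer than $m/3$ places. Let $\mu$ be uniform on
$$\Omega=(\{1,\dots,m\}\times\{1,2,3,4\})\cup P,$$
where $P$ consists of $n-m$ further points. For each chosen word $w$, put $H_w=\{(i,w_i):i\le m\}\cup P$. The algorithm returns $\mathbf 1_{H_w}$ if its sample enumerates $H_w$, and returns $0$ otherwise.

Since $|\Omega|\le2n$, some double-sample contains all of $\Omega$. At that double-sample, an $S_{2n}$-envelope with error zero contains every $\mathbf 1_{H_w}$. The lower bound follows from (3.1).

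Now view any double-sample as a multigraph with edges $\{X_i,Y_i\}$. A swapped sample chooses one endpoint of each edge. If its points are distinct, it contains exactly $t$ vertices of each connected component with $t$ edges. It therefore omits at most one vertex of that component, and the number omitted does not depend on the sample.

Suppose that three different sets $H_u,H_v,H_w$ arise in this way. A point of $H_u\setminus(H_v\cup H_w)$ is the unique vertex of its component omitted by $H_v$, and also the unique one omitted by $H_w$. The vertex of that component omitted by $H_u$ then lies in $H_v\cap H_w$. Hence
$$|H_u\setminus(H_v\cup H_w)|\le|(H_v\cap H_w)\setminus H_u|.$$
The left side exceeds $m/3$ and the right side is less than $m/3$, a contradiction. ∎

### 3.5 Algorithms That Use the Order of the Sample

The proof in MP applies to swap-invariant envelopes whether or not $F_n$ is symmetric. For maps that are not symmetric, this is a real improvement.

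**Proposition 3.5** *For all large $n$ there are a measure $\mu$ and a single-valued $F_n$, depending on the order of the sample, with*
$$\rho_{\mathbb Z_2^n}(0)\le Cn/\sqrt{\log n}\qquad\text{and}\qquad\rho_{S_{2n}}(1/2)\ge cn .$$

**Proof.** Let $\mu$ be uniform on $[0,1)$, divided into $n$ equal intervals, and let $F$ consist of the $2^n$ indicators of unions of these intervals. Let $k$ be minimal with $k!\ge2^n$, so that $k\le Cn/\log n$. Distribute the $k!$ relative orders of $X_1,\dots,X_k$ as evenly as possible among the members of $F$. The algorithm returns the member assigned to the observed order. Swaps produce at most $2^k$ outputs, so (3.1) gives the first bound.

Let $\Phi$ be an $S_{2n}$-envelope with error $1/2$. With probability at least $1/3$, the set $\Phi(\zeta)$ contains the output for at least a quarter of the orderings of $\zeta$. It then contains at least $2^n/8$ members of $F$. By Markov's inequality, $\zeta$ misses more than half of the intervals with probability at most $2e^{-2}<1/3$. So some $\zeta$ has $|\Phi(\zeta)/\zeta|\ge2^{n/2}/8$, and (3.1) applies. ∎

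We have not determined whether $\sqrt{\log n}$ is the largest gain that swaps can give for order-dependent maps.
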